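\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\OPT}{\textsf{OPT}}

\title{Single Linkage Suffices for Min Max Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davies, Moseley, and Newman proved that Min Max correlation clustering on complete graphs has a combinatorial 40-approximation that runs in matrix multiplication time. We give a short, self-contained proof of their theorem, with 4 in place of 40. The algorithm is single linkage on the number of common positive neighbors, followed by choosing the cheapest level of the hierarchy. Its approximation guarantee takes one paragraph and rests on one inequality. The same argument recovers their results on sparse graphs and on sampling.
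\end{abstract}

\section{Introduction}

An instance of correlation clustering \cite{BBC04} is a complete graph on $n$ vertices in which every edge carries a sign. A positive edge asks for its endpoints to share a cluster, and a negative edge asks for them to be separated. Once the vertices are partitioned, an edge whose request is denied is a \textit{disagreement}. The \textit{Min Max} objective of Puleo and Milenkovic \cite{PM16} judges a partition by its worst vertex: the goal is to minimize the largest number of disagreements at any one vertex.

The first constant-factor approximations for this objective all solve a linear program \cite{PM16,CGS17,KMZ19}. Davies, Moseley, and Newman \cite{DMN23} showed that counting common neighbors can replace the LP solver, and their main theorem is a 40-approximation whose run-time is that of one matrix product. Heidrich, Irmai, and Andres \cite{HIA24} then removed the LP from the analysis as well and lowered the factor to 4. Theirs is the simplest earlier proof we know. It identifies the optimal cluster of each high-degree vertex, builds these clusters one at a time, and stops when a failed test certifies a lower bound on the optimum. It is natural to ask how much of this is needed.

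\subsection{Our contributions}

We show that the algorithm need not identify, test, or certify anything. It can merge clusters in order of the number of common positive neighbors until one cluster remains, and a good clustering will appear along the way.

As in \cite{DMN23}, let $\omega \geq 2$ be such that two $n \times n$ matrices can be multiplied in time $O(n^\omega)$.

\begin{theorem}\label{thm:main}
On complete graphs, Min Max correlation clustering can be approximated within a factor of $4$ deterministically in time $O(n^\omega)$.
\end{theorem}

This implies Theorem~1 of \cite{DMN23} and matches the factor in \cite{HIA24}. The contribution is the proof, which consists of Lemma~\ref{lem:main} and a routine count of operations. It uses no earlier result on clustering.

The two other guarantees of \cite{DMN23} follow with little extra work. Neither is used in the proof of Theorem~\ref{thm:main}.

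\begin{corollary}\label{cor:sparse}
If the positive neighborhoods are given as lists, each of length at most $\Delta$, then a $4$-approximation can be found in time $O(n\Delta^2)$.
\end{corollary}

\begin{theorem}\label{thm:sampling}
On complete graphs, a $5$-approximation can be found with probability at least $1-1/n$ by a randomized algorithm that runs in time $O(n^2\log n)$.
\end{theorem}

The corresponding bounds in \cite{DMN23} are a factor of 40 in time $O(n\Delta^2\log n)$, and a large constant $c(\varepsilon)$ in time $O(n^2\log n/\varepsilon^2)$.

\subsection{Related work}

Puleo and Milenkovic \cite{PM16} obtained a factor of 48 by LP rounding. Charikar, Gupta, and Schwartz \cite{CGS17} reduced it to 7, and Kalhan, Makarychev, and Zhou \cite{KMZ19} to 5. The best factor we know of is 3, due to Cao, Roche, and Su \cite{CRS25}, who also give a randomized $(3+\varepsilon)$-approximation in nearly linear time. They extend the approach of \cite{HIA24} by a longer analysis of the low-degree vertices. We do not improve on their bounds.

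The closest work is that of Heidrich, Irmai, and Andres \cite{HIA24}, and we take two ideas from it. The first is that two vertices with more than $2\,\OPT$ common positive neighbors share an optimal cluster, where $\OPT$ is the optimal value. This is their Lemma~1(a), which we reprove. The second is to consider the connected components formed by pairs with many common neighbors. They use these components to compute a lower bound (their Definition~2), and their approximation algorithm does not use them. Still, their Theorem~1 and Lemma~2 together imply that the components have cost $O(\OPT)$ at a suitable threshold. We add a direct proof of such a bound, and the observation that trying every threshold makes the rest of the argument unnecessary.

Common neighbors have a longer history in clustering. Abu-Khzam \cite{AK17} gave the first idea above as a reduction rule for cluster editing with per-vertex budgets, and showed that such counts solve that problem exactly when all clusters are large. Linking points that share many neighbors goes back to Jarvis and Patrick \cite{JP73}. It was used by Balcan, Blum, and Gupta \cite{BBG09} for stable metric instances, and by Rao et al.\ \cite{RSDON26} to recover large clusters in correlation clustering with randomly missing edges. Single linkage itself is classical; see Gower and Ross \cite{GR69}.

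\section{Notation and Preliminaries}

Let $G$ be a complete signed graph on a set $V$ of $n \geq 2$ vertices. The \textit{positive neighborhood} $N_u^+$ consists of $u$ and all vertices joined to $u$ by a positive edge. A \textit{clustering} $C$ is a partition of $V$, and $C(u)$ is the cluster containing $u$. The number of disagreements at $u$ is the size of a symmetric difference,
\[
y_C(u) = |N_u^+ \,\triangle\, C(u)|,
\]
and the \textit{cost} of $C$ is $\max_{u} y_C(u)$. Throughout, $C^*$ is a fixed clustering of minimum cost, and $\OPT$ is its cost. We say that $C$ \textit{refines} $C^*$ if $C(u) \subseteq C^*(u)$ for all $u$.

\begin{definition}
The \textit{score} of a pair $u,v$ is $s_{uv} = |N_u^+ \cap N_v^+|$. For an integer $t \geq 0$, the \textit{threshold clustering} $C_t$ consists of the connected components of the graph on $V$ whose edges are the pairs, of either sign, with $s_{uv} > t$.
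\end{definition}

\section{Technical Overview}

\subsection{The earlier proofs}

The proof in \cite{DMN23} has three parts. It turns the scores into distances and verifies the triangle inequality for them. It bounds the LP value of these distances by $8\,\OPT$ through a non-local charging argument. Finally, it invokes the rounding theorem of \cite{KMZ19}, which loses another factor of 5. None of these steps appears here.

The proof in \cite{HIA24}, once its lower bound is set aside, has four parts:
\begin{enumerate}
\item A large score forces two vertices into the same optimal cluster.
\item A large symmetric difference of neighborhoods forces them apart.
\item Hence $C^*(u) = \{v : s_{uv} > |N_u^+|/2\}$ whenever $|N_u^+| > 4\,\OPT$.
\item A loop forms this set for the currently worst vertex, and tests it for cost and for overlap with the earlier clusters. If either test fails, the current clustering is shown to be within a factor of 4 of optimal.
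\end{enumerate}
We keep only the first part. It says that $C_{2\OPT}$ arises from $C^*$ by splitting clusters. Splitting can hurt a vertex only on its positive edges inside its optimal cluster. The inequality behind the first part, read in the other direction, shows that there are few such edges whenever the cluster is split.

\subsection{Single linkage}

We do not know $\OPT$, but the threshold clusterings are nested, so one pass visits all of them. For Theorem~\ref{thm:main}, the set $F$ below consists of all pairs of distinct vertices.

\begin{algorithm}[Single linkage]\label{alg}
\leavevmode

\noindent\textbf{Input:} The graph $G$, and a set $F$ of pairs together with their scores.

\noindent\textbf{Output:} A clustering of $V$.
\begin{enumerate}
\item Put each vertex in a cluster of its own.
\item Scan the pairs of $F$ from highest score to lowest, breaking ties arbitrarily. Whenever the two vertices lie in different clusters, merge those clusters.
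\item Return the cheapest clustering seen, counting the initial one.
\end{enumerate}
\end{algorithm}

\section{Properties of the Threshold Clusterings}

\subsection{Bounding the cost}

\begin{lemma}\label{lem:main}
The clustering $C = C_{2\OPT}$ refines $C^*$ and has cost at most $4\,\OPT$.
\end{lemma}

\begin{proof}
The sets $N_v^+$ and $C^*(v)$ differ in at most $\OPT$ vertices. Intersecting both with $N_u^+$ gives, for all $u,v \in V$,
\begin{equation}\label{eq:key}
\Big|\, s_{uv} - |N_u^+ \cap C^*(v)| \,\Big| \leq \OPT.
\end{equation}
If $C^*(v) \neq C^*(u)$, then $|N_u^+ \cap C^*(v)| \leq |N_u^+ \setminus C^*(u)| \leq \OPT$, so $s_{uv} \leq 2\,\OPT$ by \eqref{eq:key}. Hence $C$ refines $C^*$. Now fix $u$. If $C(u) = C^*(u)$, then $y_C(u) \leq \OPT$. Otherwise pick $v \in C^*(u) \setminus C(u)$. Then $s_{uv} \leq 2\,\OPT$ by the definition of $C$, so $|N_u^+ \cap C^*(u)| \leq 3\,\OPT$ by \eqref{eq:key}. Shrinking $C^*(u)$ to $C(u)$ creates new disagreements at $u$ only on positive edges into $C^*(u)$, and therefore
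\[
y_C(u) \leq y_{C^*}(u) + |N_u^+ \cap C^*(u)| \leq 4\,\OPT. \qedhere
\]
\end{proof}

\subsection{Completing the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} on all pairs. Those with score above $2\,\OPT$ form a (possibly empty) prefix of the scan, and after this prefix the current clustering is $C_{2\OPT}$. By Lemma~\ref{lem:main}, the output has cost at most $4\,\OPT$.

The scores are the entries of $A^2$, where $A_{uv} = 1$ if $v \in N_u^+$ and $A_{uv} = 0$ otherwise, so they are found in time $O(n^\omega)$. Algorithm~\ref{alg} itself takes time $O(n^2)$. Indeed, the scores lie in $\{0,\dots,n\}$ and can be bucket sorted. A merge changes the status of only the edges between the two merged clusters. This happens at most once per edge, so maintaining all counts $y_C(u)$ takes time $O(n^2)$ in total. Finally, there are fewer than $n$ merges, and for each one, time $O(n)$ suffices to update the cluster labels, compute $\max_u y_C(u)$, and save the clustering.
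\end{proof}

For sparse graphs, we skip the pairs of score zero and evaluate the cost once per threshold.

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
For each $u$, enumerate the at most $\Delta^2$ pairs $(w,v)$ with $w \in N_u^+$ and $v \in N_w^+$. Each $v$ occurs exactly $s_{uv}$ times. Thus the pairs of nonzero score can be listed and bucketed by score in time $O(n\Delta^2)$.

No score exceeds $\Delta$, so $C_t$ consists of singletons for all $t \geq \Delta$. For $t = \Delta, \dots, 1$, obtain $C_{t-1}$ by a graph search whose nodes are the clusters of $C_t$ and whose edges are the pairs of score $t$. These searches take time $O(n\Delta^2)$ in total. The cost of a clustering $C$ can be computed in time $O(n\Delta)$ from
\[
y_C(u) = |N_u^+| + |C(u)| - 2\,|N_u^+ \cap C(u)|.
\]
So the cheapest of $C_0, \dots, C_\Delta$ is found in time $O(n\Delta^2)$. One of them equals $C_{2\OPT}$, and Lemma~\ref{lem:main} applies.
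\end{proof}

\section{Avoiding Matrix Multiplication via Sampling}

The sampling algorithm of \cite{DMN23} estimates the scores of all pairs, and its analysis follows the errors through the metric and the rounding. We instead compute exact scores for a few pairs. Dropping pairs keeps the clustering a refinement of $C^*$, so we only need the large optimal clusters to stay connected.

Let $r = \lceil 15 \ln n \rceil$. Each vertex $u$ draws $r$ uniform samples from $N_u^+$, with all draws independent. Let $F$ be the set of pairs $\{u,v\}$ such that $v \neq u$ was drawn by $u$. Call a cluster $K$ of $C^*$ \textit{large} if $|K| > 4\,\OPT$.

\subsection{Large clusters stay connected}

We use the standard union bound over cuts for graphs in which every vertex chooses random neighbors; compare Fenner and Frieze \cite{FF82}.

\begin{lemma}\label{lem:conn}
With probability at least $1-1/n$, every large cluster induces a connected subgraph of $(V,F)$.
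\end{lemma}

\begin{proof}
If a large cluster $K$ is disconnected, then it has a nonempty subset $S$ with $|S| \leq |K|/2$ such that no vertex of $S$ draws a vertex of $K \setminus S$. Fix a large cluster $K$ and a nonempty $S \subseteq K$ with $|S| \leq |K|/2$. Every $u \in S$ satisfies
\[
|N_u^+ \cap (K \setminus S)| \geq \frac{|K|}{2} - \OPT > \frac{|K|}{4}
\qquad\text{and}\qquad
|N_u^+| \leq |K| + \OPT < \frac{5|K|}{4}.
\]
So each draw by $u$ lands in $K \setminus S$ with probability at least $1/5$, and all $r|S|$ draws miss with probability at most $e^{-r|S|/5} \leq n^{-3|S|}$. The set $S$ determines $K$, and $V$ has at most $n^j$ subsets of size $j$. The total failure probability is therefore at most $\sum_{j \geq 1} n^{-2j} = 1/(n^2-1) \leq 1/n$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:sampling}}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Compute the score of each of the at most $nr$ pairs in $F$ directly, in time $O(n)$ per pair, and run Algorithm~\ref{alg} on $F$. The latter takes time $O(n^2)$ as before, for a total of $O(n^2 \log n)$.

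Suppose the event of Lemma~\ref{lem:conn} holds. Let $C$ be the current clustering when exactly the pairs of $F$ with score above $2\,\OPT$ have been scanned. It refines $C_{2\OPT}$, and hence $C^*$ by Lemma~\ref{lem:main}. If $u$ and $v$ lie in a large cluster $K$, then \eqref{eq:key} gives
\[
s_{uv} \geq |N_u^+ \cap K| - \OPT \geq |K| - 2\,\OPT > 2\,\OPT.
\]
So every pair of $F$ inside $K$ has been scanned. Since these pairs connect $K$, it is a cluster of $C$, and its vertices have at most $\OPT$ disagreements each. Every vertex $u$ outside the large clusters has $y_C(u) \leq y_{C^*}(u) + |C^*(u)| \leq 5\,\OPT$. The output costs no more than $C$.
\end{proof}

\section{Conclusion}

The single linkage hierarchy on common-neighbor counts always contains a 4-approximation for the Min Max objective, and this gives the main theorem of \cite{DMN23} directly. We have not determined whether the factor 4 is tight for Algorithm~\ref{alg}. The proof also depends on the objective: inequality \eqref{eq:key} has the same error term for every pair, which is why one threshold serves the whole graph. An equally short argument for the other $\ell_p$-norms of the disagreements would need a substitute for this uniformity.

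\begin{thebibliography}{99}

\bibitem{AK17}
F.~N. Abu-Khzam.
On the complexity of multi-parameterized cluster editing.
\textit{Journal of Discrete Algorithms} 45, 2017. arXiv:1511.09360.

\bibitem{BBG09}
M.-F. Balcan, A.~Blum, and A.~Gupta.
Approximate clustering without the approximation.
In \textit{SODA}, 2009.

\bibitem{BBC04}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering.
\textit{Machine Learning} 56, 2004.

\bibitem{CRS25}
N.~Cao, S.~Roche, and H.-H. Su.
Min-max correlation clustering via neighborhood similarity.
In \textit{ESA}, 2025. arXiv:2502.12519.

\bibitem{CGS17}
M.~Charikar, N.~Gupta, and R.~Schwartz.
Local guarantees in graph cuts and clustering.
In \textit{IPCO}, 2017.

\bibitem{DMN23}
S.~Davies, B.~Moseley, and H.~Newman.
Fast combinatorial algorithms for min max correlation clustering.
In \textit{ICML}, 2023. arXiv:2301.13079.

\bibitem{FF82}
T.~I. Fenner and A.~M. Frieze.
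On the connectivity of random $m$-orientable graphs and digraphs.
\textit{Combinatorica} 2, 1982.

\bibitem{GR69}
J.~C. Gower and G.~J.~S. Ross.
Minimum spanning trees and single linkage cluster analysis.
\textit{Applied Statistics} 18, 1969.

\bibitem{HIA24}
H.~Heidrich, J.~Irmai, and B.~Andres.
A 4-approximation algorithm for min max correlation clustering.
In \textit{AISTATS}, 2024. arXiv:2310.09196.

\bibitem{JP73}
R.~A. Jarvis and E.~A. Patrick.
Clustering using a similarity measure based on shared near neighbors.
\textit{IEEE Transactions on Computers} C-22, 1973.

\bibitem{KMZ19}
S.~Kalhan, K.~Makarychev, and T.~Zhou.
Correlation clustering with local objectives.
In \textit{NeurIPS}, 2019.

\bibitem{PM16}
G.~J. Puleo and O.~Milenkovic.
Correlation clustering and biclustering with locally bounded errors.
In \textit{ICML}, 2016. arXiv:1506.08189.

\bibitem{RSDON26}
R.~Rao K.~N., J.~Schl\"oter, S.~Davies, A.~Ouchene, and Y.~Nazari.
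Correlation clustering with random partial information.
arXiv:2608.16315, 2026.

\end{thebibliography}

\end{document}
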